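# Secrecy Capacity of the Gaussian MIMO Broadcast Channel with an Eavesdropper: Two Receivers and a Common Message Make It Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study a multiple-antenna transmitter that sends one confidential message to two receivers over a Gaussian channel, in the presence of one eavesdropper and under a total power constraint. The capacity is known if the eavesdropper or one receiver is removed, or if the common message is replaced by private messages. We first take a family of channels with a weak eavesdropper and determine a supporting line of the capacity–power curve to second order in the eavesdropper's power gain. The converse rests on posterior sampling and is uniform in the block length. We then show that, for every $\ell$, the $\ell$-letter extension of the Marton-type inner bound is strictly suboptimal on some channel with eight transmit antennas. Next, we prove that there is a universal constant $m_0$ such that, for every fixed number $m\ge m_0$ of antennas, no algorithm computes the secrecy capacity from the channel matrices to a prescribed accuracy. Finally, we consider i.i.d. Rayleigh slow fading known to all terminals. For every $m\ge m_0$ and every positive rational power, held constant across fading states, the average secrecy capacity is an uncomputable real number.

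## I. Introduction

Wyner [1] and Csiszár and Körner [2] determined the rate at which one receiver can be served in secret from an eavesdropper. Bagherikaram, Motahari and Khandani [3] considered two receivers, a model known as the broadcast channel with an eavesdropper (BCE). They gave a Marton-type inner bound for common and private confidential messages, and solved the degraded and scalar Gaussian cases. They also studied the average secrecy rate under slow fading. Their work leaves the question of whether such inner bounds remain tight for Gaussian channels that are not degraded, that is, for multiple-input multiple-output (MIMO) channels.

The neighboring MIMO problems have all been solved by Gaussian codebooks. The case of one receiver is settled in [4], [5], and the case of private confidential messages in [6]. Geng and Nair [7] settled the case of two receivers with common and private messages and no eavesdropper.

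One common confidential message for two receivers gives a two-state compound wiretap channel [8]. Chia and El Gamal [9] obtained an inner bound for it by Marton coding. Ekrem and Ulukus [10] showed that dirty-paper coding achieves at least half of the MIMO secrecy capacity, and found the capacity when the eavesdropper is degraded with respect to one receiver. Compound MIMO channels with special uncertainty sets are solved in [11]. The general two-receiver problem has remained open.

In this paper, we show that this problem has no computable solution once the number of antennas exceeds a universal constant. The main step is an exact second-order expansion for a family of channels with a weak eavesdropper. Its coefficient is the supremum of a convex function over covariance matrices that couple antennas and time slots. We show that this supremum encodes optimization problems over noncommuting projections, and then apply the theorem MIP\*=RE [12].

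Several earlier results are related to ours. Marton's inner bound is suboptimal for some discrete broadcast channels [13]. Wydaeghe [14] constructed a Gaussian relay network, and scalar interference channels with a fixed number of users, whose capacities are uncomputable. Our channel has one transmitter, one message, one hop and three outputs. Fu, Miller and Slofstra [15] proved that exact membership in quantum correlation sets of fixed size is undecidable. We need a statement about approximation, which we derive from [12] in Lemma 5. Our converse borrows the wringing idea of Dueck and Ahlswede [16] and the conditionally independent copies of Zhang and Yeung [17].

Section II fixes the model. Section III gives the expansion, and Section IV applies it to finite-letter inner bounds. Section V establishes uncomputability, Section VI treats slow fading, and Section VII concludes.

## II. Preliminaries

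Logarithms are natural. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\tau$ for the normalized trace, and $\gamma$ for the standard Gaussian law. For a random vector or matrix $A$, we put $\|A\|_2^2=E|A|^2$. For a random matrix, $\|A\|_1$ is the expected trace norm. The notation $x\lesssim y$ means $x\le cy$ with an absolute constant $c$.

The Gaussian MIMO BCE is
$$Y_1=H_1X+N_1,\qquad Y_2=H_2X+N_2,\qquad Z=GX+N_3 .$$
The matrices are real and known to all terminals. The noises are standard Gaussian and i.i.d. in time. Only the marginal channels matter [3, Lemma 1], so we take the three noises to be independent.

**Definition 1.** A stochastic encoder maps a uniform message $W$ of rate $R$ to $X^n$, with $E|X^n|^2\le nP$. The rate is achievable if, as $n\to\infty$, both receivers decode $W$ with vanishing error probability and $I(W;Z^n)/n\to0$. The secrecy capacity $C(P)=C(H_1,H_2,G;P)$ is the supremum of the achievable rates.

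**Definition 2.** A real number is computable if an algorithm, given a rational $\epsilon>0$, returns it to within $\epsilon$. A function is computable if one algorithm does this for its value at every rational argument.

**Lemma 1.** *For $P>0$,*
$$C(P)=\sup_n\ \sup_{(W,X^n):\,E|X^n|^2\le nP}\ \frac1n\Big[\min_{k=1,2}I(W;Y_k^n)-I(W;Z^n)\Big].\tag{1}$$
*The supremum may be restricted to laws with finitely many rational atoms and rational probabilities. If each of $H_1^TH_1$, $H_2^TH_2$, $G^TG$ changes by at most $\epsilon$ in operator norm, then every term of the supremum changes by at most $\epsilon P$, and so does $C(P)$.*

*Proof.* Fano's inequality gives the converse. For finite laws, the direct part is the random binning bound of [8], applied to $n$ channel uses.

For a general law, a fine quantization of $W$ nearly preserves $I(W;Y_k^n)$ and does not increase $I(W;Z^n)$. Next, $I(X;HX+N)$ and $D(P_{HX+N}\|\gamma)$ are weakly lower semicontinuous in the law of $X$, and their sum is $E|HX|^2/2$. Both are therefore continuous in the quadratic Wasserstein distance. Applying this given each value of $W$, and scaling $X^n$ down slightly, yields the rational approximation.

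Finally, suppose $H^TH\preceq H'^TH'+\epsilon I$. Then $HX+N$ is a degraded version of $(H'X+N,\sqrt\epsilon X+N')$. The second component contributes at most $\epsilon P/2$ per letter to any mutual information. ∎

**Definition 3.** The $\ell$-letter Marton bound is
$$\begin{aligned}M_\ell(P)=\frac1{2\ell}\sup\big[&I(U,V_1;Y_1^\ell|J)+I(U,V_2;Y_2^\ell|J)-I(V_1;V_2|U,J)\\&-I(U,V_1,V_2;Z^\ell|J)-I(U;Z^\ell|J)\big].\end{aligned}\tag{2}$$
The supremum is over all $(J,U,V_1,V_2,X^\ell)$ that are independent of the noises and satisfy $E|X^\ell|^2\le\ell P$.

The common rates in [3, Theorem 1] and [9, Theorem 1] are at most $M_1(P)$. For [3], add the first and last inequalities. For [9], add the two terms of the minimum and use the side constraint. The $\ell$-letter extensions of these rates are thus at most $M_\ell(P)$. This covers every choice of auxiliaries, including dirty-paper coding with time sharing and power control. Taking $J,V_1,V_2$ constant and using (1) also gives
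$$C(P)\le\sup_\ell M_\ell(P).\tag{3}$$

## III. Secrecy Capacity with a Weak Eavesdropper

In this section, we consider channels with $2d$ transmit antennas and $d$ antennas at each other terminal. Let $B$ and $L$ be symmetric $d\times d$ matrices with
$$\tfrac14I\preceq B\preceq I,\qquad -2I\preceq L\preceq2I.\tag{4}$$
For small $b>0$, put $\Gamma=bB+b^2L/4$. Write the input as $X=(X_+,X_-)\in\mathbb R^d\times\mathbb R^d$ and define
$$T=(I-\Gamma)^{-1/2}X_-,\qquad X_1=X_++T,\qquad X_2=X_+-T.$$
The channel is
$$Y_1=X_1+N_1,\qquad Y_2=X_2+N_2,\qquad Z=\sqrt b\,B^{1/2}T+N_3.\tag{5}$$

On a block of $\ell$ letters, $B$ stands for $B\otimes I_\ell$, and likewise for $L$ and $\Gamma$. Define
$$\nu_\ell=\frac1\ell\max_{0\preceq Q\preceq I_{\ell d}}\big[\operatorname{tr}(BQBQ)+\operatorname{tr}(LQ)\big],\qquad \nu=\sup_\ell\nu_\ell,\tag{6}$$
and let $\kappa=\log2-\frac12$. The following theorem locates the supporting line of slope $1/4$ of the curve $C(P)$.

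**Theorem 1.** *There are absolute constants $b_0,c_0>0$ with the following property. For all $d$, all $B,L$ satisfying (4), and all $0<b\le b_0$, the channel (5) satisfies*
$$\Big|\sup_{P\ge0}\Big\{C(P)-\frac P4\Big\}-\frac{\kappa d}2-\frac{b^2\nu}{32}\Big|\le c_0\,d\,b^{25/12}.\tag{7}$$
*Moreover, for every $\ell$ and $P$,*
$$M_\ell(P)-\frac P4\le\frac{\kappa d}2+\frac{b^2\nu_\ell}{32}+c_0\,d\,b^{25/12}.\tag{8}$$

The proof is given in Appendix A.

The scheme behind (7) sends both receivers a shared Gaussian signal of covariance $I-Q$, which does not reach the eavesdropper. It adds an independent signal of covariance $Q$ for each receiver.

**Remark 1.** The function maximized in (6) is convex, so some optimal $Q$ is a projection. This projection selects a subspace of the antenna–time space. A longer block can offer better subspaces than any time sharing of shorter blocks.

## IV. Suboptimality of Finite-Letter Inner Bounds

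In this section, we show that the gain in Remark 1 occurs with few antennas. For rational coefficients $a=(a_{ij})_{1\le i\le j\le d}$, define
$$\omega_\ell(a)=\min\sum_{i\le j}a_{ij}\,\tau(\Pi_i\Pi_j),\qquad\omega(a)=\inf_\ell\omega_\ell(a).\tag{9}$$
The minimum is over orthogonal projections $\Pi_1,\dots,\Pi_d$ on $\mathbb R^\ell$, which need not commute. We call $a$ *admissible* if $a_{ij}\ge0$ for $i<j$. Lemma 4 in Appendix D shows that (6) simulates every admissible instance of (9), uniformly in $\ell$.

**Theorem 2.** *For every $\ell$, there are a Gaussian MIMO BCE and a power $P$ such that $C(P)>M_\ell(P)$. The channel has eight transmit antennas and four antennas at each other terminal. For $\ell=1$, six and three antennas suffice.*

The proof is given in Appendix B.

## V. Uncomputability of the Secrecy Capacity

In this section, we pass from particular inner bounds to arbitrary algorithms.

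**Theorem 3.** *There is an integer $m_0$ such that, for every fixed $m\ge m_0$ and every fixed rational $P>0$, the secrecy capacity $C(H_1,H_2,G;P)$ is not a computable function of the three $m\times m$ channel matrices.*

The proof is given in Appendix C.

**Remark 2.** The number $C(P)$ is the largest common rate in the region with common and private confidential messages. Hence that region cannot be approximated to arbitrary accuracy either. In particular, no computable expression that is optimized over finitely many covariance matrices in an effectively compact set describes it.

**Remark 3.** The constant $m_0$ given by the proof is large, and we do not evaluate it. Theorem 3 concerns the capacity as a function. It does not exhibit one rational channel whose capacity is an uncomputable number.

## VI. The Slowly Fading BCE

In this section, we obtain one explicit uncomputable number from a standard fading model.

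### A. Channel Model

Let the signals be complex, with $\mathcal{CN}(0,I)$ noises. The matrices in $\mathbf H=(H_1,H_2,G)$ are $m\times m$, with independent $\mathcal{CN}(0,1)$ entries. They are constant during a codeword and known to all terminals. The power is $P$ in every fading state. The average secrecy capacity is
$$\bar C_m(P)=E\,C(\mathbf H;P).$$

### B. The Average Secrecy Capacity

**Theorem 4.** *For every $m\ge m_0$ and every rational $P>0$, the real number $\bar C_m(P)$ is not computable.*

*Proof.* A complex channel with real matrices amounts to two uses of the real channel. By Theorem 3, the complex capacity $C(\mathbf H)$ is therefore not a computable function.

A complex channel is also a real channel of twice the size, so Lemma 1 applies. Enumerate the rational laws of that lemma. Let $C_j(\mathbf H)$ be the maximum of zero and the first $j$ corresponding terms of (1). These terms are mutual informations of finite Gaussian mixtures, so $C_j$ is computable, uniformly in $j$.

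Moreover, $C_j\uparrow C$, all these functions obey the continuity bound of Lemma 1, and $0\le C_j\le C\le P|\mathbf H|^2$. Hence the numbers $E\,C_j$ are uniformly computable and increase to $\bar C_m(P)$.

Suppose that $\bar C_m(P)$ is computable, and let a rational $\mathbf H_0$ and a rational $\epsilon>0$ be given. By Lemma 1, we can compute a ball around $\mathbf H_0$ on which every $C-C_j$ varies by at most $\epsilon/2$. We can also compute a rational lower bound $p>0$ on the probability of this ball. Search for an index $j$ such that
$$\bar C_m(P)-E\,C_j<p\epsilon/2.$$
The search terminates. If $C(\mathbf H_0)-C_j(\mathbf H_0)\ge\epsilon$, then the nonnegative function $C-C_j$ is at least $\epsilon/2$ on the ball, which contradicts the choice of $j$. Thus $C_j(\mathbf H_0)$ is within $\epsilon$ of $C(\mathbf H_0)$. This makes $C$ computable, a contradiction. ∎

## VII. Conclusion

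We considered the Gaussian MIMO BCE with two receivers and a common confidential message. For a family with a weak eavesdropper, Gaussian signaling across antennas and time was shown to attain a supporting line of the capacity–power curve to second order. With eight transmit antennas, no fixed number of letters makes the Marton bound tight. With a sufficiently large fixed number of antennas, neither the secrecy capacity nor its Rayleigh average is computable. The smallest number of antennas for which this happens remains open.

## Appendix A: Proof of Theorem 1

Fix $\ell$, put $n=\ell d$, and omit the block superscripts. We take $b_0$ small enough that $I-\Gamma\succeq I/2$. Let
$$\xi=B^{1/2}T,\qquad D_Z=D(P_Z\|\gamma),\qquad\delta_k=D\big(P_{Y_k}\|\mathcal N(0,2I)\big),\qquad\delta=\delta_1+\delta_2.$$
For every input of finite power,
$$I(X;Y_k)=\frac{\kappa n}2+\frac{E|X_k|^2}4-\delta_k,\qquad I(X;Z)=\frac b2E|\xi|^2-D_Z.$$
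Since $|X|^2=\frac12(|X_1|^2+|X_2|^2)-\langle T,\Gamma T\rangle$, it follows that
$$I(X;Y_1)+I(X;Y_2)-I(X;Z)-\tfrac12E|X|^2=\kappa n+\frac{b^2}8E\langle T,LT\rangle+D_Z-\delta.\tag{10}$$

### Achievability

Fix $0\preceq Q\preceq I$. Let $X_0\sim\mathcal N(0,I-Q)$ and $V_1,V_2\sim\mathcal N(0,Q)$ be independent, and put $X_k=X_0+V_k$. Write $y=I(X;Y_k)$ and $z=I(X;Z)=I(V_1,V_2;Z)$. Take $0\le\rho<z/2$, or $\rho=0$ if $z=0$.

*1) Codebook Generation:* Use $j$ blocks. For $k=1,2$, draw an independent codebook $\mathcal C_k$ of $\lceil e^{j\rho}\rceil$ i.i.d. words $V_k^j$.

*2) Encoding:* Select one word uniformly from each codebook and add it to an i.i.d. sequence $X_0^j$. In (1), take $W=(X_0^j,\mathcal C_1,\mathcal C_2)$. The unconditional input is i.i.d. Gaussian across blocks.

*3) Rate Calculation:* The codebook size gives $I(X^j;Y_k^j|W)\le j\rho+o(j)$. By independence and symmetry,
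$$I(V_1;Z|V_2)=I(V_2;Z|V_1)\ge z/2.$$
The random coding theorem for the multiple-access channel and Fano's inequality then give $I(X^j;Z^j|W)\ge2j\rho-o(j)$. Therefore
$$I(W;Y_k^j)-I(W;Z^j)\ge j(y-z+\rho)-o(j).$$
Letting $\rho\to z/2$ shows that $\ell\,C(P)\ge y-z/2$ at $P=E|X|^2/\ell$.

For this input, $\delta=0$ and $T\sim\mathcal N(0,Q/2)$. Hence
$$D_Z=\frac{b^2}{16}\operatorname{tr}(BQBQ)+O(b^3n).$$
Substituting in (10), dividing by $2\ell$, and optimizing over $Q$ and $\ell$ gives the lower bound in (7).

### Converse

By (3), it suffices to prove (8). We may take $J$ constant, since the bound can be applied given each value of $J$ and then averaged.

*1) Reduction:* Rename the auxiliary $U$ of (2) as $W$. We have
$$\begin{aligned}&I(V_1;Y_1|W)+I(V_2;Y_2|W)-I(V_1;V_2|W)-I(V_1,V_2;Z|W)\\&\quad\overset{(a)}\le I(V_1,V_2;Y_1,Y_2|W)-I(V_1,V_2;Z|W)\\&\quad\overset{(b)}\le I(X;Y_1,Y_2|W)-I(X;Z|W)\\&\quad\overset{(c)}=I(X;Y_1|W)+I(X;Y_2|W)-I(Y_1;Y_2|W)-I(X;Z|W).\end{aligned}$$
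Here $(a)$ uses $I(V_2;Y_2|W)-I(V_1;V_2|W)\le I(V_2;Y_2|W,V_1)$. Step $(b)$ holds because $Z$ is a degraded version of $Y_1-Y_2$. Step $(c)$ holds because the noises are independent.

Let $\Phi$ be the bracket in (2) minus $\frac12E|X|^2$. By (10),
$$\Phi\le\kappa n+\frac{b^2}8E\langle T,LT\rangle+D_Z-\Delta,\qquad\Delta=\delta+I(Y_1;Y_2|W)+I(W;Z).\tag{11}$$
We must show that $\Phi\le\kappa n+b^2\ell\nu_\ell/16+O(b^{25/12}n)$.

*2) Basic Estimates:* Let $U$ now be any random variable jointly distributed with $X$. Put $\Sigma_k=E[X_kX_k^T|U]$. Forming $Y_k$ with fresh noise, we have
$$E\,D\big(P_{Y_k|U}\|\mathcal N(0,2I)\big)=I(U;Y_k)+\delta_k\le I(U;X)+\delta.$$
By the maximum entropy property of the Gaussian law, the conditional divergence is at least $|E[X_k|U]|^2/4$. It is also at least $\operatorname{tr}\phi(\Sigma_k)$, where
$$\phi(\lambda)=\frac{\lambda-1}4-\frac12\log\frac{1+\lambda}2\gtrsim\min\{(\lambda-1)^2,|\lambda-1|\},\qquad\lambda\ge0.$$
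Since $T=(X_1-X_2)/2$ and $B\preceq I$, this gives
$$\|E[\xi|U]\|_2^2\le4\big(I(U;X)+\delta\big),\qquad E\operatorname{tr}\phi(\Sigma_k)\le I(U;X)+\delta.\tag{12}$$

We also have $E[TT^T|U]\preceq(\Sigma_1+\Sigma_2)/2$ and $(\lambda-2)_+\lesssim\phi(\lambda)$. Thus every $U$-measurable orthogonal projection $\Theta$ satisfies
$$E|\Theta\xi|^2\le2E\operatorname{rank}\Theta+O\big(I(U;X)+\delta\big).\tag{13}$$

For $s>0$, let $Z_s=\sqrt s\,\xi+\zeta_s$, where $\zeta_s$ is standard Gaussian and independent of $(X,U)$. The eavesdropper sees $Z_b$. The I-MMSE identity [18] gives
$$E\,D(P_{Z_t|U}\|\gamma)=\frac12\int_0^t\|E[\xi|U,Z_s]\|_2^2\,ds.\tag{14}$$
Write $\hat\xi_s=E[\xi|Z_s]$ and $\Lambda_s=\operatorname{Cov}(\xi|Z_s)$. The derivative of the MMSE in $s$ is $-\|\Lambda_s\|_2^2$ [19], so
$$\int_0^b\|\Lambda_s\|_2^2\,ds\le\|\hat\xi_b\|_2^2.\tag{15}$$

With $U$ constant, (12) gives $E|X_k|^2\lesssim n+\delta$. With $U=Z_s$, it gives $\|\hat\xi_s\|_2^2\lesssim bn+\delta$ for $s\le b$. Hence $D_Z\lesssim b^2n+b\delta$ by (14). For small $b_0$, (11) now yields
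$$\Phi\le\kappa n+O(b^2n)-\Delta/2.$$
Since $\nu_\ell\ge0$, there is nothing to prove unless $\Delta\lesssim b^2n$. We therefore assume from now on that
$$\Delta\lesssim b^2n,\qquad E|X_k|^2\lesssim n,\qquad D_Z\lesssim b^2n,\qquad\|\hat\xi_s\|_2^2\lesssim bn\quad(s\le b).\tag{16}$$

*3) Wringing:* The next lemma shows that, given side information of low rate, the input has nearly the second moments of our scheme.

**Lemma 2.** *Assume (16). If $I(U;X)\lesssim b^{4/3}n$, then there is a $U$-measurable matrix $0\preceq Q\preceq I$ such that*
$$\big\|E[TT^T|U]-Q/2\big\|_1\lesssim b^{1/12}n.$$

*Proof.* The claim involves only the law of $(X,U)$. We may thus take $U$ and $W$ conditionally independent given $X$, with all three independent of the noises. By (12) and the Cauchy–Schwarz inequality,
$$\|\Sigma_k-I\|_1\lesssim b^{2/3}n.\tag{17}$$

Let $A_r=\sqrt rX_1+N'$ with fresh noise, and let $r_0=b^{7/6}$. Since $A_{r_0}$ is a degraded version of $Y_1$,
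$$I(A_{r_0};Y_2|W,U)\le I(Y_1;Y_2|W)+I(U;X)\lesssim b^{4/3}n.$$
The left side equals $I(X_1;A_{r_0}|W,U)-I(X_1;A_{r_0}|W,U,Y_2)$. By the I-MMSE identity, it equals $\frac12\int_0^{r_0}\|e_r\|_2^2\,dr$, where
$$e_r=E[X_1|W,U,A_r,Y_2]-E[X_1|W,U,A_r].$$
Fix $r\le r_0$ with $\|e_r\|_2^2\lesssim b^{1/6}n$. Put $U'=(W,U,A_r)$ and $\mu_k=E[X_k|U']$. Then
$$E[X_1X_2^T|U]=E[X_1Y_2^T|U]=E[\mu_1\mu_2^T|U]+E[e_rY_2^T|U].\tag{18}$$
The last term has $\|\cdot\|_1$ norm at most $\|e_r\|_2\|Y_2\|_2\lesssim b^{1/12}n$.

Secrecy forces $\mu_1$ and $\mu_2$ to be close. Indeed, (14) gives
$$\frac b2\|E[\xi|U']\|_2^2\le D_Z+I(U';Z)\le D_Z+I(W;Z)+I(U;X)+I(A_r;X)\lesssim b^{7/6}n.$$
As $B\succeq I/4$, we get $\|\mu_1-\mu_2\|_2^2\lesssim b^{1/6}n$.

Let $R=E[\mu_1\mu_1^T|U]$, so that $0\preceq R\preceq\Sigma_1$. By (18), $E[X_1X_2^T|U]$ is within $O(b^{1/12}n)$ of $R$ in $\|\cdot\|_1$. By (17), $E[TT^T|U]$ is then within $O(b^{1/12}n)$ of $(\Sigma_1-R)/2$.

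Obtain $Q$ from $\Sigma_1-R$ by lowering every eigenvalue above one to one. By monotonicity of eigenvalues, the change in trace norm is at most $\operatorname{tr}(\Sigma_1-I)_+$, which is controlled by (17). ∎

*4) Posterior Sampling:* Put $t=b^{2/3}$ and construct a Markov chain
$$X\to\tilde Z\to\tilde X\to\Omega$$
with fresh randomness. Here $\tilde Z$ is an output of the channel $X\mapsto Z_t$, and $\tilde X$ is drawn from the posterior law of $X$ given $\tilde Z$. The variable $\Omega$ is a new output of the same channel with input $\tilde X$.

**Lemma 3.** *Assume (16). Then $I(X;\Omega)\lesssim b^{4/3}n$. Moreover, let $s\le b$ and $f(X)=E[\psi(Z_s)|X]$, where $\psi(Z_s)$ is a square-integrable vector or matrix. Then*
$$\big\|f(X)-E[f(X)|\Omega]\big\|_2^2\lesssim b^{1/3}\|\psi(Z_s)\|_2^2.$$

*Proof.* Given $\tilde X$, the variables $\tilde Z$ and $\Omega$ are independent outputs of the channel. Apply (14) and (12) to the input $\tilde X$, which has the law of $X$, with side information $\Omega$. The integrand in (14) is $O(tn)$, so
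$$I(X;\Omega)\le I(\tilde Z;\Omega)\le E\,D(P_{\tilde Z|\Omega}\|\gamma)\lesssim t^2n.$$

Let $j=\lfloor t/b\rfloor$. Since $js\le t$, one can generate from $Z_t$ a family of $j$ copies of $Z_s$ that are conditionally independent given $X$. The average of $\psi$ over these copies estimates $f(X)$ with mean square error at most $\|\psi(Z_s)\|_2^2/j$. The estimator $g(Z_t)=E[f(X)|Z_t]$ does at least as well.

The pairs $(X,\tilde Z)$, $(\tilde X,\tilde Z)$ and $(\tilde X,\Omega)$ have the same law. The triangle inequality therefore gives $\|f(X)-g(\Omega)\|_2\le3\|\psi(Z_s)\|_2/\sqrt j$. ∎

*5) The Eavesdropper's Estimate:* Fix $0<s\le b$ and put $u=b^{5/6}$. Take $\zeta_u$ independent of $(X,\Omega)$, and couple the observations by
$$Z_s=\sqrt{s/u}\,Z_u+\sqrt{1-s/u}\,N''$$
with fresh noise $N''$. Draw $X^*$ from the posterior law of $X$ given $Z_s$, and let $\xi^*$ be the corresponding value of $\xi$. Then $\Omega\to X\to Z_s\to X^*$ is a Markov chain. The variable $X^*$ has the law of $X$, and $I(X^*;\Omega)\lesssim b^{4/3}n$. Consequently (12), (13) and Lemma 2 apply to both $(X,\Omega)$ and $(X^*,\Omega)$.

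Let $\Sigma=E[\xi\xi^T|\Omega]$ and $\Sigma^*=E[\xi^*\xi^{*T}|\Omega]$. Let $\Theta$ project onto the eigenspaces of $\Sigma$ with eigenvalues above $3$, and put $\Pi=I-\Theta$. Since $3E\operatorname{rank}\Theta\le E|\Theta\xi|^2$, (13) gives $E\operatorname{rank}\Theta\lesssim b^{4/3}n$. Using (13) again,
$$E|\Theta\xi|^2+E|\Theta\xi^*|^2\lesssim b^{4/3}n.\tag{19}$$

Define
$$f=E[\hat\xi_s|X],\qquad K=E[\Lambda_s|X],\qquad\tilde K=E[K|\Omega],\qquad\hat K=\Pi\tilde K\Pi.$$
The Jacobian of $\hat\xi_s$ as a function of $Z_s$ is $\sqrt s\,\Lambda_s$. By Gaussian integration by parts, the Hermite expansion of $\hat\xi_s$ in $\zeta_s$, given $(X,\Omega)$, is
$$\hat\xi_s=f+\sqrt s\,K\zeta_s+(\text{terms of degree at least two}).\tag{20}$$
Averaging over $N''$ replaces $\zeta_s$ by $\zeta_u$ and multiplies the terms of degree $i$ by $(s/u)^{i/2}$. Hence
$$E[\hat\xi_s|Z_u]=f+\frac s{\sqrt u}K\zeta_u+v,\qquad\|v\|_2\le\frac su\|\hat\xi_s\|_2.$$

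Let $\mu=E[\xi|Z_u,\Omega]$. By (12), $\|\mu\|_2^2\lesssim un$. We have
$$\|\hat\xi_s\|_2^2=E\langle\xi,\hat\xi_s\rangle=E\big\langle\mu,E[\hat\xi_s|Z_u]\big\rangle,$$
and therefore
$$\|\hat\xi_s\|_2^2=E\langle\mu,v\rangle+E\langle\mu,f\rangle+\frac s{\sqrt u}E\langle\mu,(K-\hat K)\zeta_u\rangle+\frac s{\sqrt u}E\langle\mu,\hat K\zeta_u\rangle.\tag{21}$$
We bound the four terms in turn.

(a) The first term is $\lesssim\sqrt{un}\,(b/u)\sqrt{bn}=b^{13/12}n$.

(b) We have $E[f|\Omega]=E[\xi^*|\Omega]$. Thus (12), Lemma 3 and (16) give $\|f\|_2^2\lesssim b^{4/3}n$. The second term is therefore $\lesssim b^{13/12}n$.

(c) Apply $\Theta$ to (20). Orthogonality of the Hermite terms, Jensen's inequality and (19) give
$$s\|\Theta K\|_2^2\le\|\Theta\hat\xi_s\|_2^2\le E|\Theta\xi^*|^2\lesssim b^{4/3}n.$$
Lemma 3 gives $\|K-\tilde K\|_2\lesssim b^{1/6}\|\Lambda_s\|_2$. Since $K$ is symmetric,
$$\|K-\hat K\|_2\le2\|\Theta K\|_2+\|K-\tilde K\|_2.$$
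As $\zeta_u$ is independent of $(X,\Omega)$, the third term is
$$\lesssim s\sqrt n\,\|K-\hat K\|_2\lesssim b^{7/6}\big(n+\sqrt n\,\|\Lambda_s\|_2\big).$$

(d) The matrix $\hat K$ is positive semidefinite and $\Omega$-measurable. It is square integrable because $s\Lambda_s=\operatorname{Cov}(\zeta_s|Z_s)$, and so is $\hat K\xi$ because $\Pi\Sigma\Pi\preceq3I$. We have
$$E\langle\mu,\hat KZ_u\rangle=E\langle\xi,\hat KZ_u\rangle=\sqrt u\,E\langle\xi,\hat K\xi\rangle,\qquad E\langle\mu,\hat K\xi\rangle=E\langle\mu,\hat K\mu\rangle\ge0.$$
Now $\zeta_u=Z_u-\sqrt u\,\xi$ and $\tilde K\preceq\Sigma^*$. The fourth term is therefore at most
$$sE\operatorname{tr}(\tilde K\,\Pi\Sigma\Pi)\le sE\operatorname{tr}(\Sigma^*\,\Pi\Sigma\Pi).$$

Let $Q$ and $Q^*$ be the matrices that Lemma 2 gives for $(X,\Omega)$ and $(X^*,\Omega)$. Up to errors $O(b^{1/12}n)$,
$$\begin{aligned}E\operatorname{tr}(\Sigma^*\Pi\Sigma\Pi)&\overset{(i)}=\tfrac14E\operatorname{tr}(BQ^*BQ)\\&\overset{(ii)}\le\tfrac18E\big[\operatorname{tr}(BQBQ)+\operatorname{tr}(BQ^*BQ^*)\big]\\&\overset{(iii)}\le\tfrac14\ell\nu_\ell-\tfrac12E\langle T,LT\rangle.\end{aligned}$$
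In $(i)$, we first replace $\Sigma^*$ by $B^{1/2}Q^*B^{1/2}/2$. We then replace $\Pi\Sigma\Pi$ by $B^{1/2}QB^{1/2}/2$, using (19). Each time, the other factor has operator norm at most $3$. Step $(ii)$ is the Cauchy–Schwarz inequality. Step $(iii)$ uses (6), together with the fact that $E\operatorname{tr}(LQ)$ and $E\operatorname{tr}(LQ^*)$ both equal $2E\langle T,LT\rangle+O(b^{1/12}n)$.

Finally, integrate (21) over $s\in(0,b]$. By (15) and (16), $\int_0^b\|\Lambda_s\|_2\,ds\lesssim b\sqrt n$. Thus (14) gives
$$D_Z\le\frac{b^2}{16}\ell\nu_\ell-\frac{b^2}8E\langle T,LT\rangle+O(b^{25/12}n).$$
Substituting in (11) and dividing by $2\ell$ proves (8). ∎

## Appendix B: Proof of Theorem 2

Up to an additive constant, $\tau\big((\sum_i\Pi_i-\theta I)^2\big)$ is an admissible instance of (9).

For $\ell=1$, take $d=3$ and $\theta=3/2$. Three scalar projections cannot sum to $3/2$. The projections onto three lines at $60^\circ$ in $\mathbb R^2$ sum to $\frac32I$.

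For general $\ell$, take $d=4$ and $\theta=4\ell/(2\ell+1)$. By [20], there are four projections on a finite-dimensional Hilbert space with sum $\theta I$. We may regard this space as a real one. No such projections exist on $\mathbb R^\ell$, because $\ell\theta$ is not an integer.

In both cases $\omega_\ell>\omega$. Lemma 4 with small $\epsilon$ gives $B,L$ with $\nu>\nu_\ell$. For small $b$, Theorem 1 then gives
$$\sup_P\{C(P)-P/4\}>\sup_P\{M_\ell(P)-P/4\}.$$
Hence $C(P)>M_\ell(P)$ for some $P$. ∎

## Appendix C: Proof of Theorem 3

Let $d=d_0$ be the constant of Lemma 5, and put $m_0=2d$. Suppose that the capacity is computable for some $m\ge m_0$ and some rational $P>0$.

By the continuity bound of Lemma 1, the algorithm extends to matrices with computable entries. Padding with zeros handles smaller matrices, and scaling the matrices handles other powers. We can therefore compute $C(P')$ for the channels (5) at every rational $P'$.

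In (5), the squared operator norm of $H_1$ is at most $3$. Thus
$$C(P')\le\frac d2\log\Big(1+\frac{3P'}d\Big)\le\frac{P'}4\qquad\text{for }P'\ge8d.$$
The supremum in (7) may hence be restricted to $[0,8d]$. Since $C$ is nondecreasing, a grid of mesh $\eta$ finds it to within $\eta/4$. So this supremum is computable.

Choosing $b$ small in (7), we can compute $\nu$ to any accuracy. Choosing $\epsilon$ small in Lemma 4, we can then compute $\omega(a)$ for every admissible $a$ of size $d_0$. This contradicts Lemma 5. ∎

## Appendix D: Complementary Lemmas on Projections

**Lemma 4.** *Given an admissible $a$ of size $d$, one can compute rationals $\alpha$, $c$ and $\epsilon_0>0$ with the following property. For each rational $0<\epsilon\le\epsilon_0$, one can compute $d\times d$ matrices $B,L$ that satisfy (4) and*
$$\big|\epsilon^{-2}\nu_\ell-\alpha+\omega_\ell(a)\big|\le c\,\epsilon\qquad\text{for all }\ell.$$

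*Proof.* We use a second-order perturbation, in the spirit of the gadgets of Hamiltonian complexity [21]. In this proof, the constants in $O(\cdot)$ are computable from $a$ and independent of $\ell$.

With $S_i=2\Pi_i-I$, the negative of the sum in (9) equals a rational constant plus
$$g(S_1,\dots,S_d)=\sum_ih_i\tau(S_i)+\sum_{i<j}\frac{a_{ij}}4\big(1-\tau(S_iS_j)\big),$$
with rational $h_i$. The function $g$ is affine in each argument. Its maximum $g_\ell$ over symmetric involutions therefore equals its maximum over symmetric contractions.

Take $B=\operatorname{diag}(\beta_1,\dots,\beta_d)$ with distinct rational $\beta_i\in[1/4,1]$. Put $w_{ij}=(\beta_i-\beta_j)^2$ and $c_{ij}=\sqrt{a_{ij}w_{ij}/2}$. Define
$$L_{ii}=-\beta_i^2+2\epsilon^2h_i,\qquad L_{ij}=L_{ji}=\epsilon c_{ij}\quad(i<j).$$
Then (4) holds for small $\epsilon$.

By convexity, the maximum in (6) is attained at a projection $Q=(I+S)/2$, where $S^2=I$. Let $S_{ij}$ be the $\ell\times\ell$ blocks of $S$, and write $|A|_\tau^2=\tau(A^TA)$. For a projection,
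$$\operatorname{tr}(BQBQ)=\operatorname{tr}(B^2Q)-\tfrac12|BQ-QB|^2.$$
The normalized objective in (6) is thus
$$\epsilon^2\sum_ih_i\big(1+\tau(S_{ii})\big)+\sum_{i<j}\Big[\epsilon c_{ij}\tau(S_{ij})-\frac{w_{ij}}4|S_{ij}|_\tau^2\Big].\tag{22}$$

*Upper bound.* Let $\sigma=\sum_{i\ne j}|S_{ij}|_\tau^2$ and $R_{ij}=(I-S_{ii}S_{jj})/2$. Multiply the block equation $(S^2)_{ij}=0$ on the left by $S_{ii}$, use $S_{ii}^2=I-\sum_{k\ne i}S_{ik}S_{ki}$, and take traces. This gives $\tau(S_{ij})+\tau(S_{jj}S_{ii}S_{ij})=O(\sigma)$, that is,
$$\tau(S_{ij})=\tau(R_{ij}^TS_{ij})+O(\sigma).$$
In (22), the errors are absorbed by lowering each $w_{ij}$ by $O(\epsilon)$. The $S_{ii}$ are contractions, so $|R_{ij}|_\tau^2\le(1-\tau(S_{ii}S_{jj}))/2$. Completing the squares then bounds (22) by $\epsilon^2(\sum_ih_i+g_\ell+O(\epsilon))$.

*Lower bound.* Let the involutions $S_i$ attain $g_\ell$, and put $S^0=\operatorname{diag}(S_1,\dots,S_d)$. Let $A$ be the symmetric matrix with zero diagonal blocks and
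$$A_{ij}=\frac{c_{ij}}{w_{ij}}(I-S_iS_j)\qquad(i<j).$$
Then $AS^0=-S^0A$, so
$$S=(S^0+\epsilon A)(I+\epsilon^2A^2)^{-1/2}$$
is a symmetric involution. It equals $S^0+\epsilon A+O(\epsilon^2)$ in operator norm. For this $S$, (22) equals $\epsilon^2(\sum_ih_i+g_\ell+O(\epsilon))$. ∎

**Lemma 5.** *There is a fixed $d_0$ such that $\omega(a)$ is not computable on the admissible $a$ of size $d_0$.*

*Proof.* By an *ultraproduct* we mean a tracial ultraproduct of complex matrix algebras with their normalized traces. We use the following standard facts.

- An ultraproduct is a von Neumann algebra with a faithful trace $\tau$.
- A finite family of mutually orthogonal projections in it lifts to such families of matrices.
- Matrix algebras over an ultraproduct are ultraproducts. So are its nonzero corners, with the trace renormalized.

Let $\mathcal Q_d$ be the closure of the set of vectors $(\tau(\Pi_i\Pi_j))_{i\le j}$ over all matrix sizes. Real and complex projections give the same set, since $\mathbb C^\ell=\mathbb R^{2\ell}$. The set is compact, and direct sums show that it is convex. Its points are exactly the moment vectors of $d$ projections in ultraproducts, and $\omega(a)=\min_{x\in\mathcal Q_d}\langle a,x\rangle$.

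*1) The Halting Problem:* We use MIP\*=RE [12] in its synchronous form; see [22, Theorem 3.4] and [23, Theorem 3.6]. From a Turing machine, one can compute a finite game with a question distribution $\pi(x,y)$ and a winning predicate $V(x,y,i,j)\in\{0,1\}$. Consider the supremum of
$$\sum_{x,y,i,j}\pi(x,y)V(x,y,i,j)\,\tau(\Pi^x_i\Pi^y_j)$$
over finite-dimensional projective measurements $(\Pi_i^x)_i$. This supremum is $1$ if the machine halts, and at most $1/2$ otherwise.

Let $r$ be the number of questions, and form a graph on the question–answer pairs. Join distinct answers to the same question. Also join $(x,i)$ and $(y,j)$ when $\pi(x,y)>0$ and $V(x,y,i,j)=0$. Delete the vertices with loops, and label the rest $0,\dots,q-1$. The machine halts if and only if some ultraproduct contains projections $p_0,\dots,p_{q-1}$ with
$$p_ip_j=0\ \text{ on every edge},\qquad\sum_i\tau(p_i)=r.\tag{23}$$
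Indeed, strategies with value tending to $1$ give (23). Conversely, (23) forces the projections of each question to sum to $I$, and lifting them gives such strategies.

*2) A Fixed Number of Unknowns:* We store the graph in the digits of one rational number. Let $D=q(q+1)$. Each residue $x$ modulo $D$ is uniquely $(q+1)i+qj$ with $0\le i<q$ and $0\le j\le q$. Set $\chi_x=1$ if $i=j$, $\chi_x=-1$ if $\{i,j\}$ is an edge, and $\chi_x=0$ otherwise. The rationals
$$\theta_x=4\sum_{l\ge0}\chi_{x+l}\,5^{-l-1}$$
satisfy $|\theta_x|\le1$ and $\theta_{x+1}=5\theta_x-4\chi_x$.

Consider the following unknowns:

- commuting unitaries $u,t$, for which we write $s=ut$;
- an element $c$ with $0\preceq c\preceq(D-1)I$;
- projections $f_1,f_2,A,A'$ that commute with $c$;
- commuting self-adjoint contractions $h,k$ with $k^3=k$.

Impose the equations
$$u^*cu=c+1-Df_1,\qquad t^*ct=c+q-Df_2,\tag{24}$$
$$u^*hu=5h-4k,\qquad hf_1=\theta_{-1}f_1,\tag{25}$$
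$$At=tA,\quad A's=sA',\quad(k^2+k)(A-A')=0,\quad(k^2-k)AA'=0,\quad\tau(A)=r/q.\tag{26}$$
We claim that this system is solvable in an ultraproduct if and only if (23) is.

Given (23), work with $D\times D$ matrices over the ultraproduct. Let $u$ be the cyclic shift $x\mapsto x+1$, and let $t=u^q$. Let $c,h,k,A,A'$ be diagonal, with entries $x,\theta_x,\chi_x,p_i,p_j$ at the position $x\in\{0,\dots,D-1\}$ that corresponds to $(i,j)$. Here $p_q=0$. Let $f_1$ and $f_2$ mark the positions at which the two shifts wrap around. Then (24)–(26) hold.

Conversely, take a solution. Let $e_x$ be the spectral projection of $c$ at the integer $x$, with indices read modulo $D$. The spectra of $u^*cu$ and $t^*ct$ lie in $[0,D-1]$. By joint functional calculus, (24) forces
$$u^*cu=(c+1)\bmod D,\qquad t^*ct=(c+q)\bmod D,\qquad f_1\preceq e_{-1}.$$
Hence $ue_xu^*=e_{x+1}$ and $te_xt^*=e_{x+q}$. Taking traces in (24) gives $\tau(f_1)=1/D$. It follows that every $e_x$ has trace $1/D$, that $\sum_xe_x=I$, and that $f_1=e_{-1}$.

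By (25), $5h-4k$ is a contraction. So $k$ is obtained from $h$ by rounding $5h/4$ to the nearest integer. If $he_x=\theta_xe_x$, then $ke_x=\chi_xe_x$, and (25) gives $he_{x+1}=\theta_{x+1}e_{x+1}$. By induction from $x=-1$, we have $ke_x=\chi_xe_x$ for all $x$.

Put $p_i=s^{-i}As^ie_0$ and $p'_j=t^{-j}A't^je_0$. For $x=(q+1)i+qj$, conjugation by $s^it^j$ carries $Ae_x$ to $p_i$ and $A'e_x$ to $p_j'$. These are therefore projections in the corner of $e_0$. By (26), $p_i=p_i'$, and $p_ip_j'=0$ on edges. Also
$$r/q=\tau(A)=(q+1)\sum_i\tau(p_i).$$
Thus (23) holds in this corner, with its normalized trace $D\tau$.

*3) Linearization:* Every self-adjoint contraction has the form $(v+v^*)/2$ with $v$ unitary. Every projection has the form $(1+v)/2$ with $v$ unitary and $v^2=1$. After an affine rescaling of $c$, the system of step 2 is thus a system in a fixed number of unitaries. It consists of rational linear relations $\sum_w\alpha_ww=0$ among words, and of one prescribed rational trace of a self-adjoint word. The words lie in a fixed ball $\mathcal W$ of the free group. Only the coefficients depend on the machine.

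We express products by linear relations among projections, using the classical device of $3\times3$ block matrices. Take projections $E_1,E_2,E_3$ with sum $I$, and self-adjoint elements $S_{ij}(w)$ for $1\le i<j\le3$ and $w\in\mathcal W$. Require the following elements to be projections:

- (a) $(E_i+E_j\pm S)/2$, for $S=S_{ij}(w)$ and for $S=\big(3S_{ij}(w)+4(E_i-E_j)\big)/5$;
- (b) $\big(I+S_{12}(w)+S_{23}(w')+S_{13}(ww')\big)/3$, whenever $w,w',ww'\in\mathcal W$.

Condition (a) says that $S_{ij}(w)$ is an involution in the corner of $E_i+E_j$ and anticommutes with $E_i-E_j$. Equivalently,
$$S_{ij}(w)=x_{ij}(w)+x_{ij}(w)^*,\qquad x_{ij}x_{ij}^*=E_i,\qquad x_{ij}^*x_{ij}=E_j.$$
Given (a), block multiplication shows that (b) is equivalent to $x_{13}(ww')=x_{12}(w)x_{23}(w')$.

It follows that the unitaries $\varrho(w)=x_{12}(w)x_{12}(1)^*$ of the corner of $E_1$ satisfy $\varrho(ww')=\varrho(w)\varrho(w')$. So $\varrho(w)$ is the word $w$ evaluated at one tuple of unitaries. Conversely, every tuple of unitaries arises in this way: let $x_{ij}(w)$ be the $3\times3$ matrix whose only nonzero entry is the value of $w$, in position $(i,j)$.

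A relation $\sum_w\alpha_w\varrho(w)=0$ is equivalent to $\sum_w\alpha_wS_{12}(w)=0$. The real part of the normalized trace of $\varrho(w)$ is $\frac32\tau(S_{12}(w)S_{12}(1))$.

Now regard the $E_i$ and the projections in (a) and (b) as the unknowns. Their number $d_1$ is fixed, and each $S_{ij}(w)$ is a difference of two of them. Apart from the prescribed trace, every condition has the form $F=0$, where $F$ is a rational linear combination of these projections and $I$. This is equivalent to $\tau(F^2)=0$. All the conditions are thus affine equations in the moment vector. We have computed a rational affine map $\mathcal A$ such that the machine halts if and only if $0\in\mathcal A(\mathcal Q_{d_1})$.

*4) Separation:* The set $\mathcal A(\mathcal Q_{d_1})$ is compact and convex. Hence the machine fails to halt if and only if some rational vector $y$ satisfies
$$\min_{x\in\mathcal Q_{d_1}}\langle y,\mathcal A(x)\rangle>0.$$
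If $\omega$ were computable in size $d_1$, a search over $y$ and over the accuracy would certify every non-halting machine. This is impossible.

It remains to make the coefficients admissible. Introduce further projections $\Pi_j'$ and add the penalty $\lambda\sum_j\tau\big((\Pi_j+\Pi'_j-I)^2\big)$. Whenever $i<j$ and $a_{ij}<0$, replace $\tau(\Pi_i\Pi_j)$ by $\tau(\Pi_i)-\tau(\Pi_i\Pi_j')$. Up to a known constant, the new objective is admissible and has size $d_0=2d_1$.

The two objectives agree when $\Pi_j'=I-\Pi_j$ for all $j$. In general, each replacement changes the objective by at most $|a_{ij}|\,|\Pi_j+\Pi_j'-I|_\tau$. The two infima therefore differ by at most $(\sum|a_{ij}|)^2/(4\lambda)$. Since $\lambda$ is arbitrary, an algorithm for admissible coefficients of size $d_0$ would compute $\omega$ in size $d_1$. ∎
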